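# KAMA layers train like dense rotations: a near-optimal trade-off between angles and gradient rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A KAMA layer is a product of $k$ Givens rotations of $\mathbb R^d$. Its planes are random and fixed, and its angles are learned from a uniform initialization. We prove that, for large $d$, backpropagation with entrywise clipping on $k=rd\,(\log d/\varepsilon)^{O(1)}$ angles reproduces Riemannian gradient steps on the full group $\mathbb{SO}(d)$, provided that the gradients have effective rank at most $r$. The error, measured on its $r$ largest singular values, is at most $\varepsilon$ times the step length. With high probability this holds simultaneously for all such gradients, and for any number of steps, each of length at most one, with total Frobenius length $O(\sqrt r)$. That length is enough to turn $r$ directions by constant angles. Every differentiable parametrization needs $rd/4$ parameters for this guarantee, and without clipping a KAMA layer needs order $d^2$. As an application, clipped gradient flow on a log-determinant loss maps $n\le d/\log^3d$ prescribed orthonormal inputs exactly to prescribed orthonormal targets, with a number of angles optimal up to a polylogarithmic factor. The exponents in our bounds are large, so the results are asymptotic in nature.

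## 1 Introduction

Fast structured matrices are a common replacement for the dense layers of neural networks. The KAMA-NNs of [Choromanski et al., 2019] use products of two-dimensional rotations for this purpose. In the adaptive experiments of that paper, the planes of the rotations are sampled once and only the angles are trained, by backpropagation. Performance improved with the number of rotations, and learning the planes brought no further gain. The accompanying convergence theorem, which builds on [Shalit and Chechik, 2014], concerns a different algorithm. It appends greedily chosen rotations and guarantees progress of order $1/d^2$ per rotation. The question raised by the experiments therefore remained: how many angles does a layer need in order to train as if it were dense?

Other comparisons of structured and dense networks treat the initialization [Nait-Saada et al., 2023], the kernel regime [Dao et al., 2021], or the scaling of learning rates [Qiu et al., 2024]. The result closest in spirit to ours that we know is [You et al., 2022]. It shows that gradient flow on a related random quantum circuit approximates a Riemannian flow on the sphere once the circuit is overparametrized. We are interested in layers with far fewer parameters than the dimension of the group.

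We show that the answer is governed by the rank of the gradients. Up to polylogarithmic factors, $rd$ angles are necessary and sufficient to follow all gradients of effective rank $r$. The guarantee is a property of the random layer alone. The loss and the data may be chosen after the layer is drawn, and the singular vectors of the gradient may change at every step. The rank and the number of steps may grow polynomially with $d$.

Our contributions are as follows.

- Section 2 defines the layer and its update, which is backpropagation with entrywise clipping.
- Section 3 shows that order $rd$ parameters are necessary and that clipping cannot be omitted.
- Section 4 gives a restricted isometry theorem for the Jacobian of Kac's random walk. It remains valid when an adversary perturbs all the angles.
- Section 5 deduces that clipped steps simulate dense steps. It then treats trajectories, stationary points and exact fitting.

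Throughout, the dense baseline is Riemannian gradient descent on $\mathbb{SO}(d)$ from the same initial matrix. All proofs are in the Appendix.

## 2 KAMA layers and clipped backpropagation

Write $\langle X,Y\rangle=\operatorname{tr}X^\top Y$ and $a\wedge b=ab^\top-ba^\top$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We measure errors in the orthogonally invariant norm
$$\|X\|_{(r)}=\big(\sigma_1(X)^2+\dots+\sigma_r(X)^2\big)^{1/2},$$
where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values. It dominates the operator norm.

Let $(I_j,J_j)$, $j\le k$, be independent uniform pairs of distinct coordinates, and let $E_j=e_{I_j}\wedge e_{J_j}$. A *KAMA layer* is the matrix $W(\theta)=P_k(\theta)$, where
$$P_j(\theta)=e^{\theta_jE_j}\cdots e^{\theta_1E_1}.$$
The initial angles $\theta^0_j$ are independent and uniform on $[0,2\pi)$, so $P_j(\theta^0)$ is Kac's random walk. The truncation and the row scalars of [Choromanski et al., 2019] can be regarded as part of the loss. Differentiation gives
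$$\frac{\partial W}{\partial\theta_j}=W(\theta)A_j(\theta),\qquad A_j(\theta)=P_{j-1}(\theta)^\top E_jP_{j-1}(\theta).$$

The Riemannian gradient $\Omega(W)$ of a loss $F$ is the skew-symmetric part of $W^\top\nabla F(W)$. A dense step with learning rate $\eta$ replaces $W$ by $We^{-\eta\Omega(W)}$. Backpropagation through the layer computes $\partial F/\partial\theta_j=\langle\Omega,A_j(\theta)\rangle$.

**Definition 1** (effective rank). *The effective rank of $G\ne0$ is $\|G\|_*^2/\|G\|_F^2$. We put*
$$\mathcal B_r=\{G=-G^\top:\ \|G\|_F\le1,\ \|G\|_*\le\sqrt r\}.$$

The effective rank is at most the rank. In particular, it is at most $2b$ for a gradient computed on $b$ inputs.

In all statements $d$ exceeds an absolute constant, $r\in[2,d]$ is an even integer, $\varepsilon\in(0,1)$, and
$$\nu=\tfrac12\sqrt{d(d-1)},\qquad M=\lceil\varepsilon^{-4}\log^{16}d\rceil .$$
We write $\operatorname{clip}_a$ for the projection of $\mathbb R$ onto $[-a,a]$.

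**Definition 2** (clipped step). *The step of length $h$ in direction $G\in\mathcal B_r$ replaces $\theta$ by $\theta+h\Delta(\theta,G)$, where*
$$\Delta_j(\theta,G)=\frac\nu k\operatorname{clip}_M\big(\nu\langle G,A_j(\theta)\rangle\big).$$

If $\Omega\in\gamma\mathcal B_r$, the choice $G=-\Omega/\gamma$ and $h=\eta\gamma$ gives
$$\theta_j\leftarrow\theta_j-\eta\,\frac{\nu^2}{k}\operatorname{clip}_{M\gamma/\nu}\Big(\frac{\partial F}{\partial\theta_j}\Big).$$

**Space and time complexity:** The last formula is ordinary gradient descent with clipped entries. It takes $O(k)$ memory and $O(k)$ operations per input, and it does not require forming $\Omega$.

## 3 Capacity of trainable layers

Approximating all rotations takes at least order $d^2/\log d$ Givens factors [Frerix and Bruna, 2019], so a strongly compressed layer can follow only a restricted family of updates. Updates of low effective rank are a natural family. They have been used to speed up the training of dense unitary matrices [Kiani et al., 2022]. The guarantee we seek at a point $\theta$ is
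$$\big\|W\big(\theta+h\Delta(\theta,G)\big)-W(\theta)e^{hG}\big\|_{(r)}\le\varepsilon h\qquad\text{for all }G\in\mathcal B_r,\ h\in[0,1].\tag{1}$$

**Theorem 1** (lower bounds).

*(a) Let $W:\mathbb R^k\to\mathbb{SO}(d)$ be any differentiable map, and let $\Delta(\theta,G)\in\mathbb R^k$ be any update rule. If (1) holds at some point, then $k\ge rd/4$.*

*(b) If (1) holds at some point for a KAMA layer with the clipping removed from Definition 2, then $k>d(d-1)/4$.*

Part (a) covers every fixed choice of planes. We will see that random planes match it up to polylogarithmic factors.

## 4 Random KAMA layers

Kac's walk mixes on the sphere in order $d\log d$ steps [Pillai and Smith, 2017] and gives fast dimension reduction [Jain et al., 2022]. Its first $r$ columns mix in Wasserstein distance in $rd\operatorname{polylog}d$ steps [Pillai et al., 2026]. These results describe the law of $W(\theta^0)$. Training requires control of the Jacobian at angles that depend on the entire walk.

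The numbers $\nu\langle G,A_j\rangle$ are rank-two measurements of $G$. Order $rd$ independent Gaussian measurements form a restricted isometry on matrices of rank $r$ [Candès and Plan, 2011]. For independent measurements of low rank, one uses $\ell_1$ norms [Cai and Zhang, 2015] or truncation [Chen and Candès, 2017] instead. Here each measurement adds only one pair of indices and one angle to the randomness of the previous ones.

**Theorem 2** (stable restricted isometry). *Let $2M^{16}rd\le k\le d^3$. With probability at least $1-d^{-3}$,*
$$\Big|\sum_{j=1}^k\Delta_j(\theta,G)\,\langle H,A_j(\theta')\rangle-\langle G,H\rangle\Big|\le\varepsilon$$
*for all $G,H\in\mathcal B_r$ and all $\theta,\theta'$ that lie within $M^{-16}r^{-1/2}$ of $\theta^0$ in the sup norm and satisfy $\|\theta-\theta'\|_\infty\le d/(Mk)$.*

The main difficulty is the radius $r^{-1/2}$. When $k$ is about $rd$, the layer has depth about $r$, and a direct perturbation bound tolerates only changes of about $1/r$ per angle. Turning $r$ directions by constant angles uses changes of about $r^{-1/2}$, and these can move $W$ by a constant in operator norm. We split $G$ according to the sizes of its singular values. A piece of rank $\rho$ stays nearly constant along stretches of somewhat more than $\rho d$ rotations, which is long enough to measure it.

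## 5 Learning KAMA layers

### 5.1 Simulating dense steps

The following is our main result.

**Theorem 3** (clipped steps are dense steps). *Let $M^{20}rd\le k\le d^3$. With probability at least $1-d^{-2}$, inequality (1) holds at every point of the cube*
$$\mathcal C=\{\theta:\ \|\theta-\theta^0\|_\infty\le M^{-17}r^{-1/2}\}.$$
*If moreover $k\ge M^{20}Rrd$ with $R\ge1$, then every sequence of clipped steps from $\theta^0$ with total length at most $R\sqrt r$ stays in $\mathcal C$.*

The event does not involve the directions $G$. The theorem therefore applies to each layer of a deep network, whatever the other layers do, as long as the rescaled gradients of that layer lie in $\mathcal B_r$.

### 5.2 Trajectories and stationary points

**Theorem 4** (comparison with dense training). *Let $R\ge1$ and $M^{20}Rrd\le k\le d^3$. On the event of Theorem 3 the following hold.*

*(a) Let $G_s:\mathbb{SO}(d)\to\mathcal B_r$ and $h_s\in[0,1]$ for $0\le s<T$, with $\sum_sh_s\le R\sqrt r$. Starting from $W_0=W(\theta^0)$, put*
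$$W_{s+1}=W_se^{h_sG_s(W_s)},\qquad\theta^{s+1}=\theta^s+h_s\Delta\big(\theta^s,G_s(W(\theta^s))\big).$$
*If $\|G_s(W)-G_s(W_s)\|_{(r)}\le\kappa_s\|W-W_s\|_{(r)}$ for all $W$, then*
$$\|W(\theta^T)-W_T\|_{(r)}\le\varepsilon\Big(\sum_sh_s\Big)\exp\Big(\sum_s\kappa_sh_s\Big).$$

*(b) Let $F$ be continuously differentiable, with $\Omega(W)\in\gamma\mathcal B_r$ for all $W$. Every solution of $\dot\theta=\Delta(\theta,-\Omega/\gamma)$ from $\theta^0$ reaches, by time $R\sqrt r$, a point where*
$$\frac{\|\Omega\|_F^2}{\gamma^2}\le2\varepsilon+\frac{F(W(\theta^0))-\min F}{\gamma R\sqrt r}.$$

Part (b) bounds the gradient in all $d(d-1)/2$ directions of the group, although only $k$ angles are trained. It has no exponential factor.

**Losses defined by data:** Let $F(W)=\mathbb E\,\ell(Wx,y)$, where $\|x\|\le1$ and $\mathbb E\,xx^\top\preceq(2/r)I$. The second condition is automatic for $r=2$. Suppose that the gradient of $\ell(\cdot,y)$ is $1$-Lipschitz and has norm at most one. Up to a constant factor, this covers networks $d^{-1}\sum_ia_if(\sqrt d\,(Wx)_i)$ with bounded $a_i$, when $f$ and the scalar loss have bounded first and second derivatives.

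Theorem 4 then applies with
$$\gamma=\sqrt{2/r},\qquad\kappa_s=\gamma+\|\nabla F(W_s)\|/\gamma\le2,\tag{2}$$
whatever the number of samples. It allows $Rr/2$ steps with unit learning rate. The exponential in (a) is always bounded over $O(\sqrt r)$ such steps, and it is bounded over $O(r)$ steps if $\|\nabla F(W_s)\|=O(1/r)$. The right side in (b) is at most $2\varepsilon+(F(W_0)-\min F)/R$.

### 5.3 Exact fitting

The error in (1) is proportional to the step, so it does not prevent exact convergence. For $X,Y\in\mathbb R^{d\times n}$ with orthonormal columns, consider
$$F(W)=-\log\det\Big(I-\tfrac14(WX-Y)^\top(WX-Y)\Big).$$
This loss vanishes exactly when $WX=Y$, and near such points it agrees with $\frac14\|WX-Y\|_F^2$ to second order.

**Theorem 5** (global convergence). *Take $\varepsilon=1/2$ in the definition of $M$. Let $n\le d/\log^3d$ and $10M^{20}nd\le k\le d^3$, and fix $X,Y$ independently of the layer. With probability at least $1-1/d$, every solution from $\theta^0$ of*
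$$\dot\theta=\gamma\,\Delta(\theta,-\Omega/\gamma),\qquad\gamma=\|\Omega(W(\theta))\|_F,$$
*with $\dot\theta=0$ when $\gamma=0$, satisfies $F(W(\theta(t)))\le2ne^{-t/4}$ for all $t\ge0$. The angles converge to a point where $W(\theta)X=Y$.*

The targets $Y$ form a manifold of dimension $nd-n(n+1)/2$. Polylogarithmic overparametrization therefore suffices for global convergence from a random start.

## 6 Conclusions

For fixed accuracy, and up to polylogarithmic factors, a KAMA layer with $k$ angles follows dense gradients of effective rank $k/d$. No differentiable parametrization does better, and clipping is essential for this uniform guarantee. We have not optimized the exponents, which are far too large to predict behavior at practical widths. Our results also do not cover adaptive optimizers or dense baselines without the orthogonality constraint.

## Appendix A: Proof of Theorem 2

Put $L=\log d$. The letters $C,c$ denote positive absolute constants. "W.h.p." means with failure probability at most $d^{-a}$, where the constant $a$ can be made as large as we wish by increasing the other constants. Since $k\le d^3$, we can intersect such events over all intervals of indices.

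Abbreviate $P_j=P_j(\theta^0)$, $A_j=A_j(\theta^0)$ and $\xi_j(G)=\nu\langle G,A_j\rangle$. Then $A_j=u_j\wedge v_j$ with $u_j=P_{j-1}^\top e_{I_j}$ and $v_j=P_{j-1}^\top e_{J_j}$. Let $\Pi_j=u_ju_j^\top+v_jv_j^\top$.

The symbol $\mathbb E_{j-1}$ denotes expectation given the first $j-1$ rotations. Matrix arguments are held fixed in this expectation, and matrices that depend on the layer are substituted afterwards. For skew $G,H$,
$$\mathbb E_{j-1}\,\xi_j(G)\xi_j(H)=\langle G,H\rangle.\tag{3}$$
For skew $X$, the normal form of $X$ gives
$$\|X\|_{(2\rho)}=\max\{\langle X,H\rangle:\ H\text{ skew},\ \operatorname{rank}H\le2\rho,\ \|H\|_F\le1\}.\tag{4}$$
Singular values with index above $d$ are taken to be zero. A *$\tau$-interval*, where always $\tau\ge1$, is an interval of at most $\tau d$ indices. We write $\operatorname{avg}$ for the average over the interval under discussion.

### A.1 Basic facts

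**Lemma 1.** *There are $n_0\le CdL$ and $\mu=C\sqrt{L/d}$ with the following properties.*

*(a) For a fixed unit vector $x$ and $n\ge n_0$, w.h.p. $\|P_nx\|_\infty\le\mu$.*

*(b) For $n\ge n_0$, w.h.p. over the planes, $P_n$ has the same conditional law as $DP_n$. Here $D$ is an independent uniform diagonal sign matrix of determinant one.*

*(c) W.h.p., the rotations of every $1$-interval can be sorted into $CL$ rounds of disjoint planes by exchanging only disjoint rotations.*

*(d) On an interval of exactly $\tau d\ge dL$ indices, w.h.p. $\|d\operatorname{avg}\Pi_j-2I\|\le C\sqrt{L/\tau}$.*

*Proof.* (a) We use the coupling of [Pillai and Smith, 2017]. One step replaces two squared coordinates $(z_I,z_J)$ by $(z_I+z_J)(\cos^2\phi,\sin^2\phi)$, with $\phi$ uniform. Run a stationary copy with the same $I,J,\phi$. The difference $w$ of the two vectors of squares has sum zero, so $\mathbb E\,w_Iw_J\le0$. The expected change of $\|w\|^2$ is therefore
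$$\mathbb E\big[\tfrac34(w_I+w_J)^2-w_I^2-w_J^2\big]\le-\|w\|^2/(2d).$$
After $n_0$ steps, w.h.p. $\|w\|_\infty\le1/d$. The stationary squares are w.h.p. at most $CL/d$.

(b) Sign symmetry of this kind also appears in [Jain et al., 2022]. Multiplying $P_n$ on the left by the sign matrix $e^{\pi E_j}$ amounts to adding $\pi$ to $\theta_j$ and negating some later angles. This preserves the law. These sign matrices generate all those of determinant one when the pairs form a connected graph, which holds w.h.p.

(c) A *chain* is a subsequence in which consecutive planes share a coordinate. Assign a rotation to round $m$ if the longest chain ending at it has length $m$. A chain of length $m$ exists with probability at most $\binom dm(4/d)^{m-1}\le d\,4^m/m!$. Take $m=CL$.

(d) Matrix Freedman [Tropp, 2011] concerns symmetric martingales with increments of norm at most one and predictable variation of norm at most $v$. It bounds the probability that the norm exceeds $t$ by $2d\exp(-t^2/(2v+2t/3))$. Apply it to the increments $\Pi_j-2I/d$, with $v=2\tau$. ∎

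**Lemma 2.** *Let $Y_j(x)$, for $j$ in an interval of $n$ indices, be determined by the first $j$ rotations. Suppose that $|Y_j|\le b$ with $b\ge1$, and that $Y_j$ is $d^C$-Lipschitz on a fixed subset of $[-1,1]^m$ with the sup norm. Then w.h.p.*
$$\sup_x\big|\operatorname{avg}(Y_j(x)-\mathbb E_{j-1}Y_j(x))\big|\le Cb\sqrt{mL/n}.$$

*Proof.* Apply Azuma's inequality on a net of mesh $d^{-C-2}$, which has $e^{O(mL)}$ points. ∎

A skew matrix of rank at most $2\rho$ and Frobenius norm at most one equals $\sum_{i\le\rho}a_i\wedge b_i$ with $\|a_i\|,\|b_i\|\le1$. It therefore counts as $2\rho d$ parameters in Lemma 2.

### A.2 Small sets of measurements

**Lemma 3.** *W.h.p., every subset $S$ of every $\tau$-interval satisfies*
$$\Big\|\sum_{j\in S}\Pi_j\Big\|\le CL^3\big(1+\sqrt{\tau|S|/d}\big).$$

*Proof.* Cut the indices into windows of length $d$, the last possibly shorter. Let $B_a$ have the rows $u_j^\top,v_j^\top$ for $j$ in window $a$. Lemma 1(c) gives $\|B_a\|^2\le CL$.

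Take windows $a<b$ separated by at least $2n_0$ indices, and let $t$ lie $n_0$ steps after the end of window $a$. Put $B=B_aP_t^\top$ and $B'=B_bP_t^\top$, so that $B_aB_b^\top=BB'^\top$. By Lemma 1(a), w.h.p. all entries of $B$ and $B'$ are at most $\mu$ in absolute value. The matrix $B'$ depends only on rotations after $t$. Lemma 1(b), applied to the $n_0$ rotations ending at $t$, thus lets us replace $BB'^\top$ by $BDB'^\top$. Dropping the condition $\det D=1$ costs a factor of two in probability.

Condition on $B,B'$. Following [Rudelson and Vershynin, 2008], consider the Rademacher process $x^\top BDB'^\top y$ over
$$\|x\|,\|y\|\le1,\qquad\|x\|_1\le\sqrt s,\qquad\|y\|_1\le\sqrt{s'},$$
for integers $1\le s,s'\le2d$. Its increments are subgaussian for the pseudometric
$$C\sqrt L\,\big(\|B^\top(x-x')\|_\infty+\|B'^\top(y-y')\|_\infty\big).$$

We bound the covering numbers by Maurey's sampling argument. The vector $B^\top x$ is the mean of a random vector that equals zero or $\pm\sqrt s$ times a row of $B$. For $u\le\mu\sqrt s$, Hoeffding's inequality shows that some average of $Cs\mu^2L/u^2$ samples is within $u$ of it in the sup norm. So the logarithm of the covering number at scale $u$ is at most $Cs\mu^2L^2/u^2$. For $u<1/d$ use the volume bound $2d\log(1+C\sqrt L/u)$ instead.

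Dudley's inequality [Vershynin, 2018, Theorem 8.1.6] bounds the oscillation of a subgaussian process by $C(\int\sqrt{\log N(u)}\,du+z\cdot\text{diameter})$ with probability $1-2e^{-z^2}$, where $N(u)$ is the covering number. With $z=C\sqrt L$, the supremum of our process is w.h.p. at most
$$C\sqrt L\,\mu L^2(\sqrt s+\sqrt{s'})\le CL^3(\sqrt s+\sqrt{s'})/\sqrt d .$$

Let $R_a$ consist of the $s_a$ rows of $B_a$ indexed by $S$. The norm in the lemma is that of the block matrix $(R_aR_b^\top)$, and so is at most that of the scalar matrix $(\|R_aR_b^\top\|)$. The band $|a-b|\le CL$ contributes at most $CL^2$. Since at most $\tau+2$ windows meet $S$ and $\sum_as_a=2|S|$, the rest contributes at most $CL^3\sqrt{\tau|S|/d}$. ∎

**Lemma 4.** *W.h.p., every subset $S$ of every $\tau$-interval and every skew $H$ satisfy*
$$\sum_{j\in S}|\langle H,A_j\rangle|\le C\sqrt\tau\,\big(\sqrt{|S|/d}\,\|H\|_F+L^4\|H\|_*\big).$$

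*Proof.* Fix the interval and the smallest admissible $\tau$. Let $T_n(H)$ be the sum of the $n$ largest values of $|\langle H,A_j\rangle|$ on it, padded with zeros. This is a seminorm.

Fix $H$ with $\|H\|_F\le1$. By (3), each value exceeds $t$ with conditional probability at most $9/(dt)^2$. For $t=9\sqrt{\tau/(nd)}$, the probability that $n$ values exceed $t$ is at most $(9e\tau/(ndt^2))^n\le e^{-n}$. Take a union bound over a $d^{-3}$-net of such matrices of rank at most $2p$, which has $e^{CpdL}$ points. For a suitable integer $u\le CdL$ and $\omega=10\sqrt{\tau u/d}$, w.h.p. for all $p$,
$$T_{2pu}(H)\le T_{pu}(H)+\omega\sqrt p\,\|H\|_F\qquad\text{whenever }\operatorname{rank}H\le2p.\tag{5}$$

We prove by doubling $p$ that $T_{pu}(H)\le\alpha_p\|H\|_*+\beta_p\|H\|_F$ for *all* skew $H$. Normalize $\|H\|_*=1$. Then $H$ is a convex combination of matrices $\frac12a\wedge b$ with $a,b$ orthonormal, and
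$$|\langle\tfrac12a\wedge b,A_j\rangle|\le\|\Pi_ja\|\,\|\Pi_jb\|.$$
Cauchy–Schwarz and Lemma 3 give the case $p=1$, with $\alpha_1=CL^4\sqrt\tau$ and $\beta_1=0$.

For the induction step, let $H'$ be the average of $p$ independent samples from the convex combination. Then $\operatorname{rank}H'\le2p$, $\|H'\|_*\le1$ and $\mathbb E\|H'\|_F\le\|H\|_F+p^{-1/2}$. By Jensen's inequality and (5),
$$T_{2pu}(H)\le\mathbb E\,T_{2pu}(H')\le\alpha_p+(\beta_p+\omega\sqrt p)(\|H\|_F+p^{-1/2}).$$
So we can take $\beta_{2p}=\beta_p+\omega\sqrt p\le4\omega\sqrt p$ and $\alpha_{2p}=\alpha_p+4\omega$. If $|S|\le u$, use the case $p=1$. Otherwise choose $p$ with $pu<|S|\le2pu$, which takes at most $CL$ doublings. ∎

We record two consequences for skew $H$ of rank at most $4\rho$. On any $\tau$-interval,
$$\sum_j|\langle H,A_j\rangle|\le CL^4(\tau+\sqrt{\rho\tau})\|H\|_F.\tag{6}$$
If the interval has exactly $\tau d$ indices and $\|H\|_F\le1$, then for every $\lambda>0$,
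$$\operatorname{avg}(|\xi_j(H)|-\lambda)_+\le\max_{\sigma\ge0}(C\sqrt\sigma-\lambda\sigma)+CL^4\sqrt{\rho/\tau}\le C/\lambda+CL^4\sqrt{\rho/\tau}.\tag{7}$$
Here $\sigma$ stands for the fraction of indices with $|\xi_j(H)|>\lambda$.

### A.3 Clipping loses little energy

The next proof uses an entropy potential, in the spirit of [Ailon, 2013].

**Lemma 5.** *Fix $\lambda\ge1$ and an interval of exactly $\tau d$ indices, where $\tau\ge\rho L$. W.h.p., every skew $G$ of rank at most $2\rho$ with $\|G\|_F\le1$ satisfies*
$$\operatorname{avg}\mathbb E_{j-1}(|\xi_j(G)|-\lambda)_+^2\le CL^3\big(\lambda^{-1/2}+\lambda\sqrt{\rho/\tau}\big).$$

*Proof.* Just before step $j$, write $(I,J)=(I_j,J_j)$ and put
$$z_{il}=d^2(P_{j-1}GP_{j-1}^\top)_{il}^2,\qquad y_l=\frac1d\sum_iz_{il},\qquad w_j=y_I+y_J=d\|\Pi_jG\|_F^2 .$$
Then $\sum_ly_l\le d$. The $j$-th term to be bounded is at most
$$m_j=d^{-2}\sum_{i,l}z_{il}\mathbf 1\{z_{il}>\lambda^2\}.$$

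*The potential.* Let $\varphi(z)=z\log(1+z/\lambda^2)$ and
$$\Psi(a,b)=\varphi(a+b)-\varphi(a)-\varphi(b)=a\log\Big(1+\frac b{\lambda^2+a}\Big)+b\log\Big(1+\frac a{\lambda^2+b}\Big).$$
Thus $0\le\Psi(a,b)\le\min(a+b,\,2ab/\lambda^2)$. Put $X_j=d^{-1}\sum_{l\ne I,J}\Psi(z_{Il},z_{Jl})$, and let $Y_j$ be the same expression just after step $j$.

The step preserves $z_{IJ}$ and each sum $z_{Il}+z_{Jl}$ with $l\ne I,J$. Hence $0\le X_j,Y_j\le w_j$, and the potential $d^{-1}\sum_{i<l}\varphi(z_{il})$ changes by $X_j-Y_j$. The potential lies in $[0,CdL]$, so
$$\operatorname{avg}Y_j\le\operatorname{avg}X_j+CL/\tau.\tag{8}$$

*Conditional means.* Suppose $\sigma=z_{Il}+z_{Jl}\ge\lambda^2$. With probability $1/3$ over the angle, both new values are at least $\sigma/4$, and then $\Psi\ge\sigma\log(8/7)$. Therefore
$$\mathbb E_{j-1}Y_j\ge c\,m_j.\tag{9}$$
Distinguishing $y_l\le2\lambda$ from $y_l>2\lambda$ gives
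$$\mathbb E_{j-1}X_j\le\frac1d\sum_l\min\Big(2y_l,\frac{4y_l^2}{\lambda^2}\Big)\le\frac8\lambda+4\,\mathbb E_{j-1}(w_j-\lambda)_+.\tag{10}$$

*Uniform comparison.* Apply Lemma 2 to $\min(X_j,\lambda)$, $\min(Y_j,\lambda)$ and $\min(w_j,\lambda)$. Uniformly in $G$, each average is within $\zeta=C\lambda\sqrt{\rho L/\tau}$ of the average of its conditional means. Lemma 1(d) gives the same for $w_j$ itself, and also $\operatorname{avg}w_j\le C$.

At most $C\tau d/\lambda$ indices therefore have $w_j>\lambda$. By Lemma 3,
$$e:=\operatorname{avg}(w_j-\lambda)_+\le CL^3(\tau^{-1}+\lambda^{-1/2}).$$
Subtracting the comparisons for $w_j$ and $\min(w_j,\lambda)$ gives $\operatorname{avg}\mathbb E_{j-1}(w_j-\lambda)_+\le e+2\zeta$. Since $X_j,Y_j\le w_j$, their untruncated averages are within $C(e+\zeta)$ of the averages of their conditional means. Now (8)–(10) give
$$\operatorname{avg}m_j\le C(\lambda^{-1}+e+\zeta+L/\tau),$$
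which proves the lemma. ∎

### A.4 Perturbing the angles

Call a skew matrix *$\rho$-flat* if its rank is at most $2\rho$ and its operator norm is at most $(2\rho)^{-1/2}$. Its Frobenius norm is then at most one. From now on $\rho$ ranges over powers of two.

A skew $G$ with $\|G\|_F\le1$ has a normal form $\sum_is_i\,a_i\wedge b_i$ with $s_1\ge s_2\ge\dots\ge0$ and $s_i\le(2i)^{-1/2}$. Each piece
$$G^{(\rho)}=\sum_{\rho\le i<2\rho}s_i\,a_i\wedge b_i$$
is therefore $\rho$-flat.

Given $\theta$, put $V_j=P_j^\top P_j(\theta)$, and define the *path* of $G$ by $G_j=V_jGV_j^\top$. Then
$$\langle G,A_j(\theta)\rangle=\langle G_{j-1},A_j\rangle .$$

**Lemma 6.** *Assume the conclusions of Lemmas 1(c) and 4. Let $K,q\ge1$ and $\|\theta-\theta^0\|_\infty\le\delta\le L^{-7}q^{-1/2}$. Let $G$ be $\rho$-flat with $\rho\le q$. On every interval $(t,t+\tau d]$ of exactly $\tau d$ indices with $1\le\tau\le2K\rho$,*
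$$\operatorname{avg}|\xi_j(G_{j-1}-G_t)|+\max_j\|G_{j-1}-G_t\|_F\le CL^{10}K\delta\sqrt q.$$

*Proof.* Let $\Theta$ be the least constant such that
$$\sum_j|\langle H,A_j(\theta)\rangle|\le\Theta(\tau+\sqrt{\rho\tau})\|H\|_F$$
for all $\theta$ within $\delta$ of $\theta^0$, all $\tau$-intervals, all $\rho\le q$ and all skew $H$ of rank at most $2\rho$. It is finite. We first bound the motion of a flat path in terms of $\Theta$, and then use that bound to estimate $\Theta$.

*Increments.* Let $(s,s']$ be a $\tau$-interval. Obtain $\tilde\theta$ from $\theta$ by resetting the angles in this interval to their initial values. Then $V_s=P_{s'}^\top P_{s'}(\tilde\theta)$. Integrating along the segment from $\tilde\theta$ to $\theta$ and using (4) gives
$$\|V_{s'}-V_s\|_{(2\rho)}\le\delta\Theta(\tau+\sqrt{\rho\tau}).$$
Since $G$ is flat,
$$\|G_{s'}-G_s\|_F\le2\|(V_{s'}-V_s)G\|_F\le2\delta\Theta(\tau+\sqrt{\rho\tau})/\sqrt\rho.\tag{11}$$

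*Chaining in time.* Consider a $\tau$-interval that starts after index $t$, with $\tau\le2K\rho$. As in the Rademacher–Menshov argument, put $t_i=t+2^id\lfloor(j-1-t)/(2^id)\rfloor$ and write
$$G_{j-1}-G_t=(G_{j-1}-G_{t_0})+\sum_{i\ge0:\ 2^i<\tau}(G_{t_i}-G_{t_{i+1}}).$$
The $i$-th difference has rank at most $4\rho$. As a function of $j$, it is constant on each of at most $2\tau/2^i$ intervals of length at most $2^id$. By (6) and (11), its contribution to $\sum_j|\langle G_{j-1}-G_t,A_j\rangle|$ is at most
$$\frac{2\tau}{2^i}\cdot CL^4\delta\Theta\,\frac{(2^i+\sqrt{\rho2^i})^2}{\sqrt\rho}\le CL^4\Theta K\delta\sqrt\rho\;\tau .$$

For the first term, consider one $1$-interval on which $t_0$ is constant, and let $\tilde\theta$ reset its angles. Then
$$\langle G_{j-1}-G_{t_0},A_j\rangle=\langle G,A_j(\theta)-A_j(\tilde\theta)\rangle.$$
Sort this interval into $CL$ rounds. Within one round, $A_j=Q^\top E_jQ$, where $Q$ is the product of all rotations placed before that round. The reset changes $Q$ by at most $CL\delta$ in operator norm. The planes of a round are disjoint, so $\sum_j|\langle X,E_j\rangle|\le\|X\|_*$ over the round. The whole $1$-interval thus contributes at most $CL^2\delta\|G\|_*\le CL^2\delta\sqrt\rho$.

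Summing over these intervals and over the at most $CL$ levels,
$$\sum_j|\langle G_{j-1}-G_t,A_j\rangle|\le CL^5(1+\Theta)K\delta\sqrt q\;\tau.\tag{12}$$

*Bounding $\Theta$.* Cut an arbitrary $\tau$-interval into at most $\lceil\tau/\rho\rceil$ parts, each a $\min(\tau,\rho)$-interval. On each part apply (6) to $G_t$, and apply (12) with $K=1$. For $\rho$-flat $G$ this gives
$$\sum_j|\langle G,A_j(\theta)\rangle|\le C(\tau+\sqrt{\rho\tau})\big(L^4+L^5(1+\Theta)\delta\sqrt q\big).$$
A skew $H$ of rank at most $2\rho$ with $\|H\|_F=1$ is a sum of at most $CL$ flat pieces, each with index at most $\rho$. Hence
$$\Theta\le CL^5+CL^6(1+\Theta)\delta\sqrt q .$$
Since $\delta\sqrt q\le L^{-7}$ and $d$ is large, $\Theta\le CL^5$. Substitute this in (11) and (12). ∎

### A.5 Completing the proof

Set $K=M^8$ and $\delta=M^{-16}r^{-1/2}$. Let $q$ be the power of two in $[Kr,2Kr)$, and let $p\le CL$ be the number of values $\rho\le q$. Since $k\ge Kqd$, for each such $\rho$ we can fix a partition of the indices into *$\rho$-blocks* with lengths between $K\rho d$ and $2K\rho d$.

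A *slow path* is a sequence $\bar G_j=\sum_{\rho\le q}\bar G_j^{\rho}$ in which $\bar G_j^{\rho}$ is $\rho$-flat and constant on each $\rho$-block. The slow paths form a fixed family with at most $2pk/K$ parameters.

Apply (7) with $\lambda=M^2/p$, and Lemma 5 with $\lambda=M/p$, on every block. On each block $\sqrt{\rho/\tau}\le M^{-4}$. The triangle inequality over the $p$ pieces shows that w.h.p. every slow path satisfies
$$\operatorname{avg}(|\xi_j(\bar G_j)|-M^2)_+\le CL^5M^{-2},\tag{13}$$
$$\big(\operatorname{avg}\mathbb E_{j-1}(|\xi_j(\bar G_j)|-M)_+^2\big)^{1/2}\le CL^3M^{-1/4}.\tag{14}$$
Averages now run over all $k$ indices.

*Approximation by a slow path.* Let $G\in\mathcal B_r$. On the $\rho$-block that starts after index $t$, put $\bar G^\rho_j=V_tG^{(\rho)}V_t^\top$. Since $K\delta\sqrt q\le2M^{-4}$, Lemma 6 bounds the error of each piece by $CL^{10}M^{-4}$.

The remainder $\sum_{i\ge2q}s_i\,a_i\wedge b_i$ has $s_i\le\sqrt r/(2q)$ and $\sum_is_i\le\sqrt r/2$. The polytope $\{x\in[0,1]^d:\sum_ix_i\le q\}$ has integral vertices. So the remainder is $\sqrt{r/(2q)}\le M^{-4}$ times a convex combination of $q$-flat matrices. Along the path of a $q$-flat matrix, the average of $|\xi_j|$ is at most $CL^4$, by (6) and Lemma 6 on the $q$-blocks. Altogether,
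$$\operatorname{avg}|\xi_j(G_{j-1}-\bar G_j)|+\max_j\|G_{j-1}-\bar G_j\|_F\le\beta:=CL^{11}M^{-4}.\tag{15}$$
In particular $\|\bar G_j\|_F\le2$. Define $H_j$ and $\bar H_j$ in the same way from $H$ and $\theta'$.

*The estimate.* The sum in Theorem 2 equals
$$\operatorname{avg}\ \operatorname{clip}_M(\xi_j(G_{j-1}))\,\xi_j(H_{j-1}).$$
We transform it in seven steps.

1. Replace $H_{j-1}$ by $\bar H_j$. By (15), the error is at most $M\beta$.
2. Clip the second factor at $M^2$. By (13), the error is at most $CL^5/M$.
3. Replace $G_{j-1}$ by $\bar G_j$. By (15), the error is at most $M^2\beta$.
4. Replace each term by its conditional mean. Lemma 2, applied to the family of pairs of slow paths with $b=M^3$, bounds the error by $CM^3L/\sqrt K=CL/M$.
5. Remove both clips. By (3), (14) and Cauchy–Schwarz, the error is at most $CL^3M^{-1/4}$. By (3), what remains is $\operatorname{avg}\langle\bar G_j,\bar H_j\rangle$.
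6. Return to $\langle G_{j-1},H_{j-1}\rangle$. The error is at most $3\beta$.
7. Replace this by $\langle G,H\rangle$. The error is at most $2\max_j\|P_j(\theta)-P_j(\theta')\|$. Each prefix consists of at most $CLk/d$ rounds and $\|\theta-\theta'\|_\infty\le d/(Mk)$, so this is at most $CL/M$.

The total error is at most $C(L^3M^{-1/4}+L^{11}M^{-1})\le C\varepsilon/L$, which is below $\varepsilon$ for large $d$. None of the events used depends on $G,H,\theta$ or $\theta'$. ∎

## Appendix B: Proofs of the other theorems

**Proof of Theorem 1.** Dividing (1) by $h$ and letting $h\to0$ gives
$$\|\Gamma(\theta,G)-G\|_{(r)}\le\varepsilon,\qquad\Gamma(\theta,G)=\sum_j\Delta_j(\theta,G)\,W^\top\frac{\partial W}{\partial\theta_j}.\tag{16}$$

(a) Consider the skew matrices supported on the union of the first $r/2$ rows and the first $r/2$ columns. They have rank at most $r$ and form a space of dimension at least $rd/4$. If $k<rd/4$, this space contains a $G$ with $\|G\|_F=1$ that is orthogonal to every $W^\top\partial W/\partial\theta_j$. Then (4) and (16) give $1=\langle G-\Gamma,G\rangle\le\varepsilon$, a contradiction.

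(b) Take $G=A_1(\theta)/\sqrt2$. Without clipping,
$$\langle\Gamma,G\rangle=\frac{\nu^2}k\sum_j\langle G,A_j(\theta)\rangle^2\ge\frac{d(d-1)}{2k}.$$
By (16), the left side is at most $1+\varepsilon<2$. ∎

**Proof of Theorem 3.** We have $\|\Delta\|_\infty\le Md/(2k)$. This proves the last assertion. It also shows that a step of length at most one from $\mathcal C$ stays within $M^{-16}r^{-1/2}$ of $\theta^0$.

Split the layer into $M^2$ consecutive sublayers $W^{(b)}$, with lengths $k_b$ that differ by at most one. Each has $k_b\ge2M^{16}rd$. Since $M^2\le d$, Theorem 2 holds for all of them with probability at least $1-d^{-2}$.

Let $Q_b$ be the product, at $\theta$, of the sublayers before $b$, and put $G^{[b]}=Q_bGQ_b^\top\in\mathcal B_r$. On sublayer $b$, the global step coincides with that sublayer's own clipped step $h_b\Delta^{(b)}$ in direction $G^{[b]}$, where $h_b=hk_b/k\le2M^{-2}$. This step changes each angle by at most $d/(Mk_b)$, as Theorem 2 requires.

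For $0\le t\le h_b$ let $U(t)=W^{(b)}(\theta+t\Delta^{(b)})$. Theorem 2 and (4) give $\|U^\top\dot U-G^{[b]}\|_{(r)}\le\varepsilon$. Integrating the derivative of $U(t)e^{-tG^{[b]}}$, we obtain
$$\|U(h_b)-W^{(b)}(\theta)e^{h_bG^{[b]}}\|_{(r)}\le\varepsilon h_b.$$
Since $W^{(b)}(\theta)e^{h_bG^{[b]}}Q_b=Q_{b+1}e^{h_bG}$, the matrices $W^{(b)}(\theta)e^{h_bG^{[b]}}$ multiply to $W(\theta)e^{hG}$. All factors are orthogonal, so the errors add up to at most $\varepsilon h$. ∎

**Proof of Theorem 4.** (a) The iterates stay in $\mathcal C$. For orthogonal $W,W'$ and skew $G,G'$,
$$\|We^{hG}-W'e^{hG'}\|_{(r)}\le\|W-W'\|_{(r)}+h\|G-G'\|_{(r)}.$$
The errors $e_s=\|W(\theta^s)-W_s\|_{(r)}$ therefore satisfy $e_0=0$ and $e_{s+1}\le(1+\kappa_sh_s)e_s+\varepsilon h_s$. Iterate this inequality.

(b) The vector field is continuous, and its solutions stay in $\mathcal C$ up to time $R\sqrt r$. Splitting off the top $r$ singular values of a matrix $X$ gives
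$$|\langle X,G\rangle|\le\|X\|_{(r)}\big(\|G\|_F+\|G\|_*/\sqrt r\big).$$
With $G=-\Omega/\gamma$, inequality (16) then yields
$$\dot F=-\gamma\langle G,\Gamma\rangle\le-\gamma(\|G\|_F^2-2\varepsilon).$$
Integrate over $[0,R\sqrt r]$. ∎

**Verification of (2).** The matrix $\mathbb E\,xx^\top$ has trace at most one and norm at most $\gamma^2=2/r$. Hence, for every matrix $X$ and every random vector $g$,
$$\mathbb E\|Xx\|^2\le\gamma^2\|X\|_{(r)}^2,\qquad\|\mathbb E\,gx^\top\|_F\le\gamma\,(\mathbb E\|g\|^2)^{1/2}.$$
Since $\nabla F(W)=\mathbb E\,\nabla\ell(Wx,y)x^\top$, we get $\|\Omega\|_*\le1$ and $\|\Omega\|_F\le\|\nabla F\|_F\le\gamma$. Thus $\Omega\in\gamma\mathcal B_r$. The same two inequalities give $\|\nabla F(W)-\nabla F(W_s)\|_F\le\gamma^2\|W-W_s\|_{(r)}$. Finally, $\Omega(W)-\Omega(W_s)$ is the skew part of
$$(W-W_s)^\top\nabla F(W_s)+W^\top\big(\nabla F(W)-\nabla F(W_s)\big).$$
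Dividing by $\gamma$ gives the stated $\kappa_s$. ∎

**Proof of Theorem 5.** We use Theorem 3 with $r=2n$ and $R=5$.

*A gradient inequality.* Put $Z=WX$, and write $Z^\top Y=S+N$ with $S$ symmetric and $N$ skew. Let $s_i$ be the eigenvalues of $S$. Then
$$F=\sum_i\log\frac2{1+s_i}\le\sum_i\frac{1-s_i}{1+s_i}.$$
Where $F$ is finite, put $B=(I+S)^{-1}$. Then $-W\Omega W^\top$ is the skew part of $YBZ^\top$, so $\operatorname{rank}\Omega\le r$. We have $\operatorname{tr}(BSBN)=0$ and $\operatorname{tr}(BNBN)\le0$. Therefore
$$\|\Omega\|_F^2=\tfrac12\operatorname{tr}B^2-\tfrac12\operatorname{tr}\big[(B(S+N))^2\big]\ge\frac12\sum_i\frac{1-s_i^2}{(1+s_i)^2}\ge\frac F2.\tag{17}$$

*The initial loss.* Split $W(\theta^0)=U_2U_1$ into two halves. The transpose of a Kac product has the same law as the product. By Lemma 1(a), w.h.p. the rows $x_i^\top$ of $U_1X$ and $y_i^\top$ of $U_2^\top Y$ have norm at most $\mu\sqrt n$. As in Lemma 3, we may replace $Y^\top W(\theta^0)X$ by $\sum_i\pm y_ix_i^\top$ with independent signs.

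A Rademacher sum of $n\times n$ matrices $T_i$ has norm above $t$ with probability at most $2ne^{-t^2/(2v)}$, where $v=\max(\|\sum_iT_iT_i^\top\|,\|\sum_iT_i^\top T_i\|)$ [Tropp, 2012]. Here $v\le\mu^2n$. So w.h.p. $\|S\|\le CL\sqrt{n/d}\le1/2$ at initialization, and the initial loss is at most $n\log4$.

*Convergence.* We use the standard Łojasiewicz length argument. As long as $\int\gamma\,dt\le5\sqrt r$, the angles stay in $\mathcal C$. There, (4), (16) and (17) give
$$\dot F\le-\frac{\gamma^2}2\le-\frac F4,\qquad\frac d{dt}\sqrt F\le-\frac\gamma{4\sqrt2}\quad\text{while }F>0.$$
Hence $\int\gamma\,dt\le4\sqrt{2n\log4}<5\sqrt r$, so the length bound is never reached. The solution stays in a compact set on which the vector field is continuous, and it extends to all times. It satisfies $F\le2ne^{-t/4}$. Its length is finite, so it converges, and $F=0$ at the limit. ∎
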